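# Converses to Gordon's Inequality for Oblivious Embeddings of Kronecker-Structured Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from below the number of rows of an arbitrary random linear map that preserves, up to a factor $1\pm\epsilon$, the norms of the tensors $u^1\otimes\cdots\otimes u^d$ with $u^j\in T^j\subset\mathbb S^{n-1}$. If the map must serve all sets of Gaussian widths at most $w_1,\dots,w_d$, where $w_j\ge1$, the optimal number of rows is $(1+o(1))(\sum_jw_j)^2/\epsilon^2$. This holds as $\epsilon\to0$ and $\sum_jw_j\to\infty$, as long as that number is $o(n)$. If the map must serve only the factor-wise rotations of one given family of sets, Gordon's bound is still optimal up to a factor $O(\log 2d)$. This second result needs widths above an absolute constant, small $\epsilon$, and $n$ large in terms of the sets and $\epsilon$. All constants are independent of $d$.

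## 1 Introduction

Gaussian width tells us how many random measurements suffice to preserve the norms of a set of signals. Jiang [12] developed such guarantees for rank-one tensors and two families of fast sketches, in terms of the complexities of the individual factor sets. That paper leaves open a lower bound on the embedding dimension for general sets. We give such bounds for every oblivious linear sketch, fast or not. We first recall the benchmark.

### 1.1 Gordon's inequality for product sets

For a compact set $T$ of unit vectors, let $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$ with $g$ standard Gaussian. Call $S$ an *$\epsilon$-embedding* of $T$ if
$$1-\epsilon\le\|Sx\|\le1+\epsilon\qquad\text{for all }x\in T.$$
For $\epsilon<1$, the guarantee $|\|Sx\|^2-1|\le\epsilon$ studied in [12] implies this one.

**Theorem 1 (Gordon [8]).** *Let $G$ be a standard Gaussian matrix with $m$ rows, and let $a_m\ge\sqrt{m-1}$ be the expected norm of a standard Gaussian vector in $\mathbb R^m$. If $\delta>0$ and $\epsilon a_m\ge w(T)+\delta$, then $G/a_m$ is an $\epsilon$-embedding of $T$ with probability at least $1-2e^{-\delta^2/2}$.*

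From now on $T^1,\dots,T^d\subset\mathbb S^{n-1}$ are compact and $T=T^1\otimes\cdots\otimes T^d$ is the set of their tensor products. Since $1-\prod_jy_j\le\sum_j(1-y_j)$ on $[-1,1]^d$, unit vectors satisfy $\|\otimes_ju^j-\otimes_jv^j\|^2\le\sum_j\|u^j-v^j\|^2$. The Sudakov–Fernique inequality then gives
$$w(T)\le\sum_{j=1}^dw(T^j).\tag{1}$$
Taking $\delta=2$, the dense Gaussian matrix succeeds with probability above $2/3$ using at most
$$(w(T)+2)^2/\epsilon^2+2\tag{2}$$
rows. This matrix ignores the tensor structure, so one may hope that a tailored sketch needs fewer.

### 1.2 Contributions

We address two questions.

1. *What is the best guarantee that can be stated in terms of the widths of the factors?* The bounds in [12] are $\epsilon^{-2}(\sum_j\gamma_\alpha(T^j))^2$ times a function of $d$. Here $\gamma_\alpha$ is Talagrand's functional, with $\alpha=2/d$ for the row-wise sketch and $\alpha=1$ for the recursive one. Theorem 2 shows where improvement must stop. For widths $w_j\ge1$ with sum $W$, every sketch needs
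$$m\ge\Big(1-O\big(\epsilon+\tfrac{W^2}{\epsilon^2n}\big)\Big)\frac{W^2}{\epsilon^2}.$$
When the error term is small and $W$ is large, this matches (1)–(2), including the leading constant.

2. *Are there particular sets for which Gordon's bound can be beaten substantially?* Suppose the widths exceed an absolute constant, $\epsilon$ is small, and $n$ is large enough. Theorem 3 shows that any sketch serving all factor-wise rotations of $T$ needs
$$m\gtrsim\frac1{\epsilon^2}\max\Big\{\sum_jw(T^j)^2,\ \frac{w(T)^2}{\log2d}\Big\}.$$

The two questions correspond to the following quantities. No independence or structure is assumed of the random matrix.

**Definition 1 (Worst-case dimension).** $m^*(w_1,\dots,w_d;\epsilon,n)$ is the least $m$ for which some random $m\times n^d$ matrix has the following property: for each product set $T$ with $w(T^j)\le w_j$ for all $j$, it is an $\epsilon$-embedding of $T$ with probability at least $2/3$.

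**Definition 2 (Dimension of a given set).** $m^*(T;\epsilon,n)$ is defined in the same way, with the requirement imposed only on the sets $O_1T^1\otimes\cdots\otimes O_dT^d$, where the $O_j$ are orthogonal matrices.

Any guarantee that depends on the factors only through their Euclidean geometry, as those of [12] do, is subject to Definition 2.

## 2 Related Work

For $d=1$, lower bounds against all linear maps are well understood. Jayram and Woodruff [11] and Kane, Meka and Nelson [13] treat a single vector, and Burr, Gao and Knoll [5] find the sharp constant. Nelson and Nguyen [17] treat subspaces. Applied to one factor with the others frozen, these results give order $\max_jw_j^2/\epsilon^2$, which is a factor $d^2$ below Theorem 2 for equal widths. They do not apply directly in $\mathbb R^{n^d}$, because their hard instances are not of rank one. Iwen, Schmidt and Tavakoli [10] prove a width lower bound for arbitrary sets, but it concerns maps that preserve pairwise distances and has no factor $\epsilon^{-2}$.

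For tensors, the lower bounds in [1, 2, 3] and [12, Appendix F] concern particular distributions of sketches. Chen and Sanz-Alonso [6] obtain sharp deviation bounds for sums of independent simple tensors, with constants depending on the order. Recent upper bounds include [4, 19]. We know of no earlier lower bound for this guarantee that applies to all linear sketches and accumulates the widths of all the factors.

Several ingredients are borrowed. The angular decomposition in Section 3 is that of [13, 5], and our composition of density ratios resembles group privacy [7]. Lemma 3 is Neeman's noise stability inequality [16], which extends work of Isaksson and Mossel [9]. We need negative correlations too, so we include a proof by the method of [15, 16]. The conditioning on a maximizer in Lemma 4 is familiar from post-selection inference [14].

## 3 Spherical Caps and the Worst-case Dimension

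Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

A cap with center $x$ and angular radius $w/\sqrt n$ has width at most $w$, because $\langle g,u\rangle\le\langle g,x\rangle+\|g\|\,\|u-x\|$. Products of randomly placed caps are hard for every matrix.

**Lemma 1 (Random caps).** *Let $w_j>0$, $W=\sum_jw_j$, and $\max\{2,(200W)^2\}\le m\le n/2$. Fix $S\in\mathbb R^{m\times n^d}$. Let $x^1,\dots,x^d$ be independent and uniform on $\mathbb S^{n-1}$, put $x=\otimes_jx^j$, and let $T^j$ be the cap of angular radius $w_j/\sqrt n$ around $x^j$. With probability at least $1-2de^{-17W^2}$,*
$$\max_{y\in T}\|Sy\|\ge e^{\gamma}\|Sx\|\quad\text{and}\quad\min_{y\in T}\|Sy\|\le e^{-\gamma}\|Sx\|,$$
*where $\gamma=W\sqrt{\frac1m-\frac1n}\,\big(1-\frac{136W}{\sqrt m}\big)$.*

With the other factors frozen, $S$ sees only an $m$-dimensional projection of $x^j$. Turning $x^j$ toward that subspace multiplies the norm by about $1+w_j/\sqrt m$. The difficulty is that each turn changes the subspaces of all the other factors, possibly in an adversarial way. We control this through the density of the moving point, which grows too slowly to concentrate on the configurations where a turn is ineffective.

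**Theorem 2 (Optimal dimension for given widths).** *Let $w_j\ge1$, $W=\sum_jw_j$, $0<\epsilon<1$ and $m_0=W^2/\epsilon^2$. Then*
$$\Big(1-2000\big(\epsilon+\tfrac{m_0}{n}\big)\Big)m_0\ \le\ m^*(w_1,\dots,w_d;\epsilon,n)\ \le\ \Big(1+\frac2W\Big)^2m_0+2.$$

The proofs are in Appendix A.

## 4 A Multi-scale Approach: General Sets

A general set need not contain a cap, or even two nearby points. We show that its Gaussian image is nevertheless at least as hard to embed as a random cloud of nearby points. Within such clouds we can again move one factor at a time. The proofs are in Appendix B.

### 4.1 Preliminaries

Let $B(t,R)$ be the closed Euclidean ball. The local width of $T^j$ is $w_j(R)=\sup_{t\in T^j}w(T^j\cap B(t,R))$.

**Definition 3 (Critical dimension).** Put
$$\psi_j(s)=\sup_{0<R\le2}\min\Big\{\frac{w_j(R)^2}{R^2},\ sR^2\Big\},\qquad\kappa=\sup\Big\{s>0:\sum_j\psi_j(s)\ge s\Big\}.$$

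Each $\psi_j$ involves a single factor. Even so, $\kappa$ captures the squared width of the product up to a logarithm, as far as our lower bound is concerned.

**Lemma 2 (Size of the critical dimension).** *Let $w_j=w(T^j)>0$ and $W=\sum_jw_j$. Then $\sum_j\psi_j(\kappa)=\kappa$ and $\psi_j(\kappa)\ge w_j^2/4$. Moreover,*
$$\tfrac14\sum_jw_j^2\le\kappa\le W^2,\qquad w(T)^2\le C\kappa\log2d.$$
*If $\operatorname{diam}T^j\le\sqrt{w_j/W}$ for all $j$, then $\kappa=W^2$.*

### 4.2 Comparison with Gaussian clouds

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Lemma 3 (Half-space comparison, after [16]).** *Let $(h_t)$ be a finite family of jointly Gaussian standard vectors in $\mathbb R^n$ with $\mathbb Eh_th_s^\top=M_{ts}I$. Let $(Z_t)$ be jointly Gaussian standard scalars with $\mathbb EZ_tZ_s=M'_{ts}\ge|M_{ts}|$. For Borel sets $A_t$,*
$$\mathbb P(h_t\in A_t\ \forall t)\le\mathbb P\big(\Phi(Z_t)\le\mathbb P(h_t\in A_t)\ \forall t\big).$$

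**Definition 4 (Cloud).** Let $x,\xi_0,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $(\iota,\rho)\in\{0,1\}\times[0,\frac12]$ be random and independent of them, with $\mathbb P(\iota=1)\ge0.99$. For $0<\lambda\le1$ and $1\le i\le N$, put
$$z_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i,\qquad x_i=(1-\lambda)x+\sqrt{2\lambda-\lambda^2}\,z_i.$$
An *$(N,\lambda)$-cloud* with center $x$ is the random set equal to $\{x,x_1,\dots,x_N\}$ if $\iota=1$ and to $\{x\}$ otherwise.

**Lemma 4 (Wide sets dominate clouds).** *There is an absolute constant $C_1\ge1$ with the following property. Let $V\subset\mathbb S^{k-1}\cap B(t_0,R)$ be finite, where $\|t_0\|=1$ and $0<R\le2$. Suppose $N\ge1$,*
$$C_1(1+\log N)\le w(V)^2/R^2\quad\text{and}\quad0<\lambda\le R^2/4.$$
*Then there is an $(N,\lambda)$-cloud $\mathcal C$ such that, for an $n\times k$ standard Gaussian matrix $G$ and every Borel set $A\subset\mathbb R^n$,*
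$$\mathbb P(GV\subset A)\le\mathbb P(\mathcal C\subset A).$$

This inequality has no error term, so it can be applied to all $d$ factors in turn at no cost.

### 4.3 Lower bound for general sets

Moving from the center of a cloud to one of its points gains a first-order term but also replaces part of the center by noise. The next lemma bounds the resulting loss by the gradient that produces the gain.

**Lemma 5 (Typical points of a quadratic form).** *Let $Q$ be a positive semidefinite $n\times n$ matrix of rank at most $m$, and let $r\ge1$ be an integer. There is a set $\mathcal X(Q)$ of standard Gaussian measure at least $1-6e^{-cr}$ such that, for all $x,z\in\mathcal X(Q)$,*
$$x^\top Qx\le4\sqrt{m+r}\,\|Qx\|,\qquad x^\top Qx-z^\top Qz\le5\sqrt r\,\|Qx\|.$$

Let $k_j=\dim\operatorname{span}T^j$. Let $L_j$ be the least number such that $L_j\operatorname{conv}(T^j\cup-T^j)$ contains the unit ball of this span. Neither quantity changes when $T^j$ is placed in a larger space.

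**Theorem 3 (Converse for a given product set).** *There are absolute constants $C_0,c_0>0$ such that the following holds. Suppose $w(T^j)\ge C_0$ for all $j$, $0<\epsilon\le c_0$, and*
$$n\ge C_0\,\epsilon^{-2}\Big(\sum_jL_j\sqrt{k_j}\Big)^2.\tag{3}$$
*Then $m^*(T;\epsilon,n)\gtrsim\kappa/\epsilon^2$. Consequently,*
$$\max\Big\{\sum_jw(T^j)^2,\ \frac{w(T)^2}{\log2d}\Big\}\ \lesssim\ \epsilon^2\,m^*(T;\epsilon,n)\ \lesssim\ w(T)^2.$$

## 5 Applications

In each example $\epsilon\le c_0$ and $m^*=m^*(T;\epsilon,n)$.

**Example 1 (Finite factors).** Let each $T^j$ consist of $p\ge C$ orthonormal vectors. Then $k_j=p$, $L_j=\sqrt p$, $w(T^j)^2\asymp\log p$ and $w(T)^2\le2d\log p$. For $n\ge C(dp/\epsilon)^2$ we get $m^*\asymp\epsilon^{-2}d\log p$. So the lower bound $\sum_jw(T^j)^2$ is attained.

**Example 2 (Narrow factors).** Under the hypotheses of Theorem 3, let each $T^j$ have width $w$ and diameter at most $d^{-1/2}$. Lemma 2 gives $m^*\asymp\epsilon^{-2}d^2w^2$, whatever the shapes of the sets. Equal widths can therefore lead to dimensions that differ by a factor of order $d$.

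**Example 3 (Sparse factors).** Let $T^j$ be the $k$-sparse unit vectors, so that the sketch must handle sparsity in any orthonormal bases. If $n\ge C(d^2k/\epsilon^2)^2$, then
$$m^*\asymp\epsilon^{-2}dk\log n.$$
For the lower bound, restrict each factor to $kq$ coordinates, where $q=\lceil n^{1/4}\rceil$. The restricted sets have $L_j\le\sqrt q$ and squared width $\gtrsim k\log q$, and (3) holds. For the upper bound, $(\delta/d)$-nets of the factors give a $\delta$-net of $T$ of size at most $(3nd/\delta)^{dk}$. Dudley's integral then gives $w(T)^2\lesssim dk\log n$. In comparison, the recursive bound in [12] is of order $\epsilon^{-2}d^5k^2$, up to logarithms.

## 6 Discussion

In the regimes covered here, Kronecker structure can make an oblivious sketch faster, but it saves at most a factor $O(\log2d)$ in rows, and asymptotically nothing in the worst case. We have not determined whether the logarithm in Theorem 3 can be removed. For unit spheres of $k$-dimensional subspaces, the theorem gives $dk$ while $w(T)^2\lesssim dk\log2d$. We also do not know whether (3) can be relaxed to the condition $n\gtrsim m$ that suffices in Theorem 2. Some condition on $n$ is needed, since the identity has $n^d$ rows and no distortion.

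## A Proofs for Section 3

**Proof of Lemma 1.** Let $\mu$ be the uniform probability measure on $\Omega=(\mathbb S^{n-1})^d$. For $u\in\Omega$, write $u^{-j}$ for the factors other than $u^j$. Let $S_j$ be the $m\times n$ matrix obtained from $S$ by freezing these factors. Choose an $m$-dimensional subspace $E_j$ containing the rows of $S_j$, as a measurable function of $u^{-j}$. For instance, run Gram–Schmidt on the rows followed by the standard basis.

*Step 1: one angle.* Write $u^j=p\sin\varphi+q\cos\varphi$ with unit vectors $p\in E_j$, $q\in E_j^\perp$ and $\varphi\in[0,\pi/2]$. Then
$$\|S(u^1\otimes\cdots\otimes u^d)\|=\|S_jp\|\sin\varphi.\tag{4}$$
Under $\mu$, the angle $\varphi$ is independent of $(u^{-j},p,q)$. Its density is proportional to $e^{-U}$, where
$$U(\varphi)=-(m-1)\log\sin\varphi-(n-m-1)\log\cos\varphi.$$
With $\nu=n-2$, we have
$$U''(\varphi)=\frac{m-1}{\sin^2\varphi}+\frac{n-m-1}{\cos^2\varphi}\ge\nu.$$
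The minimizer $\varphi_0$ satisfies $\sin^2\varphi_0=(m-1)/\nu\in[\frac m{2n},\frac12]$ and $U''(\varphi_0)=2\nu$.

Put $\theta_j=w_j/\sqrt n$, $\Theta=\sum_j\theta_j$ and $a=34\Theta$. Let $\Omega_j$ be the set where the $j$-th angle satisfies $|\varphi-\varphi_0|\le a$. For $s\ge0$, convexity gives $U(\varphi_0\pm(s+a))\ge U(\varphi_0\pm s)+\nu a^2/2$, where $U=\infty$ outside $(0,\pi/2)$. Integrating over $s$ yields
$$\mu(\Omega\setminus\Omega_j)\le e^{-\nu a^2/2}.\tag{5}$$

The hypothesis on $m$ gives $4a\le0.68\sqrt{m/n}\le\varphi_0\le\pi/4$. On the interval $|\varphi-\varphi_0|\le2a$, concavity of sine and cosine therefore gives $\sin\varphi\ge\frac12\sin\varphi_0$ and $\cos\varphi\ge\frac12\cos\varphi_0$. On this interval $U''\le8\nu$, and so $|U'|\le16\nu a$.

*Step 2: successive turns.* Let $\Psi_j:\Omega_j\to\Omega$ replace $\varphi$ by $\varphi+\theta_j$ and keep $(u^{-j},p,q)$ fixed. Since $\theta_j\le a$, the bound on $U'$ shows that every Borel set $B$ satisfies
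$$\mu(\Psi_j^{-1}B)\le e^{16\nu a\theta_j}\mu(B).\tag{6}$$
Start from $(x^1,\dots,x^d)$ and apply $\Psi_1,\dots,\Psi_d$ in order, for as long as they are defined. By (5) and repeated use of (6), the probability that step $j$ is the first undefined step is at most
$$\exp(16\nu a\Theta-\nu a^2/2)=\exp(-34\nu\Theta^2)\le e^{-17W^2}.$$
Here we used $\nu\ge n/2$.

*Step 3: the gain.* Suppose all steps are defined. Each factor has moved once, by the angle $\theta_j$, so the final tensor lies in $T$. By (4), step $j$ multiplies the norm by
$$\frac{\sin(\varphi+\theta_j)}{\sin\varphi}\ge\exp\big(\theta_j\cot(\varphi_0+2a)\big).$$
We have $\cot^2\varphi_0=\frac{n-m-1}{m-1}\ge\frac{n-m}m$ and $\sin\varphi_0\cos\varphi_0\ge\frac12\sqrt{m/n}$. Convexity of the cotangent now gives
$$\Theta\cot(\varphi_0+2a)\ge\Theta\cot\varphi_0\Big(1-\frac{2a}{\sin\varphi_0\cos\varphi_0}\Big)\ge\gamma.$$
This proves the bound on the maximum, with failure probability at most $de^{-17W^2}$. Using $\varphi-\theta_j$ in place of $\varphi+\theta_j$ proves the bound on the minimum in the same way. ∎

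**Proof of Theorem 2.** The upper bound follows from (1) and (2). For the lower bound put $\eta=1000(\epsilon+m_0/n)$. There is nothing to prove unless $\eta\le1/2$.

Suppose a random matrix with at most $(1-\eta)m_0$ rows satisfies Definition 1. Add zero rows so that $m=\lfloor(1-\eta)m_0\rfloor\ge m_0/4$. Then $W/\sqrt m\le2\epsilon\le1/200$ and $m\le n/2$. Lemma 1 applies to every realization of the matrix, with
$$\gamma\ge\epsilon\,(1+\tfrac\eta2)(1-\tfrac{m_0}n)(1-272\epsilon)\ge\epsilon\,(1+\tfrac\eta2)(1-0.272\eta)\ge\epsilon(1+0.16\eta).$$
This exceeds $\epsilon(1+\epsilon)\ge\frac12\log\frac{1+\epsilon}{1-\epsilon}$. Hence each realization is an $\epsilon$-embedding of the random product of caps with probability at most $2de^{-17W^2}$. Since $d\le W$, this is less than $2/3$. By Fubini's theorem, some fixed product of caps violates Definition 1. ∎

## B Proofs for Section 4

Besides Gaussian concentration, we use four standard facts from [18].

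- *Sudakov minoration.* A $\delta$-separated subset of $V$ has at most $\exp(Cw(V)^2/\delta^2)$ points.
- *Talagrand's comparison.* If $X$ is a centered process, $Z$ is a centered Gaussian process, and $\|X_t-X_s\|_{\psi_2}\le K\|Z_t-Z_s\|_{L_2}$, then $\mathbb E\max X\le CK\,\mathbb E\max Z$. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.
- *Bernstein's inequality.* For standard Gaussian $x$, the event $|\sum_ia_i(x_i^2-1)|>t$ has probability at most $2\exp(-c\min\{t^2/\|a\|_2^2,\ t/\|a\|_\infty\})$.
- *Singular values.* An $n\times k$ standard Gaussian matrix $G$ with $k\le n$ satisfies $\mathbb E\|(G^\top G/n)^{1/2}-I\|\le C\sqrt{k/n}$.

**Proof of Lemma 2.** Bounding a minimum by a geometric mean gives $\psi_j(s)\le w_j\sqrt s$, so $\kappa\le W^2$. At $s=\frac14\sum_jw_j^2$, the choice $R=2$ gives $\psi_j(s)\ge w_j^2/4$. Hence $\kappa\ge s$ and $\psi_j(\kappa)\ge w_j^2/4$.

The function $\psi_j(s)$ is nondecreasing and $\psi_j(s)/s$ is nonincreasing, so $\psi_j$ is continuous. It follows that $\sum_j\psi_j(\kappa)=\kappa$. Under the diameter assumption, $R=\sqrt{w_j/W}$ gives $\psi_j(W^2)\ge w_jW$, so $\kappa=W^2$.

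It remains to bound $w(T)$. Write $\psi_j=\psi_j(\kappa)$ and $\delta_j^2=2\psi_j/\kappa+1/d$, so that $\sum_j\delta_j^2=3$. For $\delta_j\le R\le2$ we have $\kappa R^2>\psi_j$, and therefore
$$w_j(R)\le R\sqrt{\psi_j}.$$
For these $R$, Sudakov minoration covers each set $T^j\cap B(t,R)$, $t\in T^j$, by at most $e^{C\psi_j}$ balls of radius $R/2$ centered in $T^j$. Start at $R=2$ and halve $O(\log2d)$ times. This covers $T^j$ by at most $e^{C\psi_j\log2d}$ balls of radius $\delta_j$.

Thus $T$ is a union of at most $e^{C\kappa\log2d}$ product sets. By (1) and Cauchy–Schwarz, each has width at most $\sum_j\delta_j\sqrt{\psi_j}\le\sqrt{3\kappa}$. By Gaussian concentration, a union of $K$ subsets of the sphere has width at most $\sqrt{2\log K}$ plus the largest of their widths. The claim follows. ∎

**Proof of Lemma 3.** We may assume that every $\mathbb P(h_t\in A_t)$ lies in $(0,1)$. We may also assume that $M'$ is nonsingular. To see this, replace both matrices by $(1-\eta)M+\eta I$ and $(1-\eta)M'+\eta I$, by adding independent noise. As $\eta\to0$, the individual indicators on both sides converge in probability.

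Let $H(z)=\mathbb P(Z_t\le z_t\ \forall t)$. Conditioning on $Z_t$ gives
$$\partial_tH=\Phi'(z_t)\,\mathbb P\big(Z_s-M'_{ts}Z_t\le z_s-M'_{ts}z_t\ \ \forall s\ne t\big).$$
Hence $\partial_{ts}H\ge0$ for $s\ne t$, and
$$\partial_{tt}H+z_t\partial_tH=-\sum_{s\ne t}M'_{ts}\partial_{ts}H.\tag{7}$$
Define $J(p)=H(z)$, where $z_t=\Phi^{-1}(p_t)$. Then $\Phi'(z_t)^2\partial_{tt}J$ equals the left side of (7). For $s\ne t$, we have $\Phi'(z_t)\Phi'(z_s)\partial_{ts}J=\partial_{ts}H$.

Realize $h_t=B_t(1)$, where the $B_t$ are Brownian motions with covariation $M_{ts}I\,d\tau$. Let $p_t(\tau)$ be the conditional probability of $\{h_t\in A_t\}$ at time $\tau<1$. It is a martingale and a smooth function of $(\tau,B_t(\tau))$. So $dp_t=\Phi'(z_t)\langle v_t,dB_t\rangle$ for adapted vectors $v_t$. By Itô's formula and (7), the drift of $J(p(\tau))$ is
$$\frac12\sum_{t\ne s}\partial_{ts}H\,\Big(M_{ts}\langle v_t,v_s\rangle-M'_{ts}\frac{\|v_t\|^2+\|v_s\|^2}2\Big)\le0.$$
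Thus $J(p(\tau))$ is a bounded supermartingale. It starts at the right side of the claimed inequality and tends to $\prod_t\mathbf 1\{h_t\in A_t\}$ as $\tau\to1$. ∎

**Proof of Lemma 4.**

*Step 1: removing a common component.* Add a unit vector $f\perp\mathbb R^k$ and a corresponding Gaussian column to $G$. Put $e=\sqrt{1-R^2/4}\,t_0+(R/2)f$. For $t\in V$, write $t=\alpha_te+\sigma_t\hat t$, where $\hat t\perp e$ is a unit vector and $\sigma_t\geq0$. With $y=\langle t,t_0\rangle$,
$$\sigma_t^2=1-y^2+R^2y^2/4\in[R^2/4,\ 5R^2/4].$$
Then $Gt=\alpha_tg+\sigma_th_t$, where $g=Ge$ is independent of the vectors $h_t=G\hat t$. These have correlations $M_{ts}=\langle\hat t,\hat s\rangle$.

*Step 2: a scalar process.* Independently of $G$, let $Z$ be centered Gaussian with covariance $M'_{ts}=(1+M_{ts}^2)/2$. This matrix is positive semidefinite and satisfies $M'_{ts}\ge|M_{ts}|$. Also,
$$\mathbb E(Z_t-Z_s)^2=1-M_{ts}^2\ge\tfrac12\min_\pm\|\hat t\pm\hat s\|^2.$$
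Let $\xi$ be standard Gaussian in $\mathbb R^{k+1}$. Talagrand's comparison, applied to $|\langle\xi,\hat t\rangle|-\sqrt{2/\pi}$, gives $\mathbb E\max_t|\langle\xi,\hat t\rangle|\le1+C\,\mathbb E\max Z$. Since $|\alpha_t-\langle t_0,e\rangle|\le R$, we obtain
$$w(V)\le R+2R\,(1+C\,\mathbb E\max Z).$$
For $C_1$ large, Gaussian concentration now shows that, with probability at least $0.995$,
$$\max Z\ge\sqrt{2\log(200(N+1))}.\tag{8}$$
Delete points of $V$ whose variables $Z_t$ duplicate others, so that $M'_{ts}<1$ for $s\ne t$. This preserves $\max Z$ and can only increase $\mathbb P(GV\subset A)$.

*Step 3: conditioning on the maximizer.* Let $t^*$ maximize $Z$. Up to a null set, $t^*=t$ exactly when
$$Z_t\ge\zeta_t:=\max_{s\ne t}\frac{Z_s-M'_{ts}Z_t}{1-M'_{ts}},$$
and $\zeta_t$ is independent of $Z_t$. Put $p^*=\bar\Phi(\zeta_{t^*})$. Given $(t^*,p^*)$, the variable $\bar\Phi(Z_{t^*})$ is therefore uniform on $[0,p^*]$.

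Let $\iota=\mathbf 1\{p^*\le1/(N+1)\}$. With probability $0.995$ we have $p^*\le200\,\bar\Phi(Z_{t^*})$. Together with (8), this gives $\mathbb P(\iota=1)\ge0.99$.

Let $b_t(g)=\mathbb P(Gt\notin A\mid g)$. Apply Lemma 3 conditionally on $g$, and keep only the constraint at $t^*$:
$$\mathbb P(GV\subset A)\le\mathbb P\big(\bar\Phi(Z_{t^*})\ge b_{t^*}(g)\big)=\mathbb E\big(1-b_{t^*}(g)/p^*\big)_+.\tag{9}$$

*Step 4: the cloud.* Write $\alpha=\alpha_{t^*}$, $\sigma=\sigma_{t^*}$ and $\beta=1-\lambda/\sigma^2\in[0,1-\lambda]$. With fresh independent standard Gaussian vectors $h'_0,\dots,h'_N$, put
$$x=\alpha g+\sigma h'_0,\qquad x_i=\alpha g+\sigma\big(\beta h'_0+\sqrt{1-\beta^2}\,h'_i\big).$$
Let $\mathcal C$ contain $x$, and also $x_1,\dots,x_N$ if $\iota=1$. Given $(g,t^*,p^*)$, this set has at most $1/p^*$ points, and each lies outside $A$ with probability $b_{t^*}(g)$. By a union bound, $\mathbb P(\mathcal C\subset A)$ is at least the right side of (9).

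Given $(t^*,p^*)$, the points $x,x_1,\dots,x_N$ are jointly Gaussian and standard. The correlation between $x$ and $x_i$ is $1-\lambda$. The correlation between distinct $x_i$ is $1-\lambda(1+\beta)$. These match Definition 4 with $1-\rho=(1+\beta)/(2-\lambda)\in[\frac12,1]$. So $\mathcal C$ has the law of an $(N,\lambda)$-cloud, and this law does not depend on $A$. ∎

**Proof of Lemma 5.** Work in an eigenbasis of $Q$, chosen measurably. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues, with $q_r=0$ if $r>n$. All sums below are restricted to $i\le n$. Put $\bar q_i=\min\{q_i,q_r\}$ and $s^2=\sum_i\bar q_i^2$, so that $\max_i\bar q_i\le s/\sqrt r$. Let $\mathcal X(Q)$ be the set where
$$\sum_{i\le r}x_i^2\le2r,\qquad\sum_i\bar q_i^2x_i^2\ge\frac{s^2}2,\qquad\Big|\sum_i\bar q_i(x_i^2-1)\Big|\le s\sqrt r.$$
By Bernstein's inequality, each condition fails with probability at most $2e^{-cr}$.

Let $x,z\in\mathcal X(Q)$. The second condition gives $s\le\sqrt2\,\|Qx\|$. Cauchy–Schwarz on the first $r$ coordinates gives
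$$x^\top Qx\le\sum_{i\le r}q_ix_i^2+\sum_i\bar q_ix_i^2\le\sqrt{2r}\,\|Qx\|+\sum_i\bar q_i+s\sqrt r.$$
The first claim follows from $\sum_i\bar q_i\le s\sqrt m$. The second follows from $z^\top Qz\ge\sum_i\bar q_i-s\sqrt r$. ∎

**Proof of Theorem 3.** By Lemma 2 and (2), it suffices to prove $m\gtrsim\kappa/\epsilon^2$ for $m=m^*(T;\epsilon,n)$.

*Step 1: from rotations to Gaussian images.* Identify the span of $T^j$ with $\mathbb R^{k_j}$. Let $G_j$ be independent $n\times k_j$ standard Gaussian matrices, with polar decompositions $G_j/\sqrt n=O_jP_j$. The $O_j$ are independent, uniformly random isometries into $\mathbb R^n$. By Fubini's theorem, some fixed $m$-row matrix $S$ is an $\epsilon$-embedding of $\otimes_jO_jT^j$ with probability at least $2/3$.

By (3) and Markov's inequality, $\eta:=\sum_jL_j\|P_j-I\|\le\epsilon/4$ with probability at least $0.99$. Suppose both events hold. The multilinear map $(v^j)_j\mapsto S(\otimes_jO_jv^j)$ has norm at most $2$ on the product of the sets $\operatorname{conv}(T^j\cup-T^j)$. For $t\in T^j$, the vector $P_jt-t$ lies in $L_j\|P_j-I\|$ times the $j$-th of these sets. Expanding multilinearly, replacing each $t^j$ by $P_jt^j$ changes the image by at most $2(e^\eta-1)\le\epsilon$.

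For $u\in(\mathbb R^n)^d$, define
$$F(u)=n^{-d}\|S(\otimes_ju^j)\|^2,\qquad A=\{u:|\sqrt{F(u)}-1|\le2\epsilon\}.$$
We have shown that
$$\mathbb P(G_1T^1\times\cdots\times G_dT^d\subset A)\ge0.65.\tag{10}$$

*Step 2: from Gaussian images to clouds.* Write $\psi_j=\psi_j(\kappa)\ge C_0^2/4$. Choose $R_j\in(0,2]$, $t_j\in T^j$ and a finite set $V_j\subset T^j\cap B(t_j,R_j)$ with
$$\min\{w(V_j)^2/R_j^2,\ \kappa R_j^2\}\ge\psi_j/2.$$
Put $c_1=1/(4C_1)$ and
$$N_j=\lceil e^{c_1\psi_j}\rceil,\qquad r=\lceil C_2\kappa\rceil,\qquad\lambda_j=\frac{\log N_j}{1600\,r}.$$
Here $C_2\ge1$ is an absolute constant such that $6e^{\kappa-cr}\le0.01$, with $c$ from Lemma 5. For $C_0$ large, $1+\log N_j\le2c_1\psi_j\le\psi_j$. It follows that
$$\prod_j(N_j+1)\le e^\kappa,\qquad\lambda_j\le\min\{R_j^2/4,\ 1/2\},$$
and Lemma 4 applies to each $V_j$. Let $\mathcal C_1,\dots,\mathcal C_d$ be the resulting clouds, taken independent.

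When all other factors are fixed finite sets, a product lies in $A$ exactly when its $j$-th factor lies in a certain Borel set. We may therefore restrict (10) to the $V_j$ and replace $G_jV_j$ by $\mathcal C_j$, one factor at a time. This gives
$$\mathbb P(\mathcal C_1\times\cdots\times\mathcal C_d\subset A)\ge0.65.\tag{11}$$

*Step 3: a greedy ascent.* Use the notation of Definition 4, with an index $j$ for the $j$-th cloud. Start at the tuple of centers $(x^1,\dots,x^d)$, and let $F_0$ be the value of $F$ there. For $j=1,\dots,d$, replace $x^j$ by a point of $\mathcal C_j$ that maximizes $F$, and let $F_j$ be the new value. Since $x^j\in\mathcal C_j$, we always have $F_j\ge F_{j-1}$.

At step $j$, the function $F$ is a positive semidefinite quadratic form $Q$ of rank at most $m$ in its $j$-th argument. Let $\mathcal E_j$ be the event that the following three conditions hold.

(a) $\iota_j=1$.

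(b) $x^j$ and all the $z_i^j$ lie in $\mathcal X(Q)$.

(c) Some $i\le N_j$ satisfies $\langle z_i^j,Qx^j\rangle\ge\frac12\sqrt{\log N_j}\,\|Qx^j\|$.

Condition (a) fails with probability at most $0.01$.

For (b), fix deterministic indices for the points selected from the first $j-1$ clouds. The resulting form is independent of $x^j$ and of the $z_i^j$, each of which is standard Gaussian. Lemma 5 and a union bound over all choices of indices show that (b) fails with probability at most $6e^{-cr}\prod_{l\le j}(N_l+1)\le0.01$.

For (c), the vector $Qx^j$ is independent of $(\rho_j,\xi_0^j,\dots,\xi_{N_j}^j)$. Fix a unit vector $v$. As $N_j\to\infty$, with probability tending to one,
$$\max_i\langle z_i^j,v\rangle\ge\tfrac1{\sqrt2}\max_{i\ge1}\langle\xi_i^j,v\rangle-|\langle\xi_0^j,v\rangle|\ge\tfrac12\sqrt{\log N_j}.$$
So (c) fails with probability at most $0.01$ once $C_0$ is large. Altogether, $\mathbb P(\mathcal E_j)\ge0.97$.

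On $\mathcal E_j$, take the index $i$ from (c) and drop the index $j$. By Lemma 5,
$$\begin{aligned}x_i^\top Qx_i-x^\top Qx&=2(1-\lambda)\sqrt{2\lambda-\lambda^2}\,\langle z_i,Qx\rangle-(2\lambda-\lambda^2)\big(x^\top Qx-z_i^\top Qz_i\big)\\&\ge\Big(\tfrac12\sqrt{\lambda\log N}-10\lambda\sqrt r\Big)\|Qx\|\\&=\frac{\log N}{160\sqrt r}\,\|Qx\|\ \ge\ \frac{\log N}{640\sqrt{r(m+r)}}\;x^\top Qx.\end{aligned}$$
Multiplying over the steps gives
$$F_d\ge F_0\Big(1+\frac{\sum_j\mathbf 1_{\mathcal E_j}\log N_j}{640\sqrt{r(m+r)}}\Big).$$

*Step 4: conclusion.* Apply Markov's inequality to $\sum_j(1-\mathbf 1_{\mathcal E_j})\log N_j$. With probability at least $0.94$, the numerator above is at least $\frac12\sum_j\log N_j\ge c_1\kappa/2$. Since $r\asymp\kappa$, on this event
$$F_d\ge\Big(1+c\sqrt{\frac\kappa{m+\kappa}}\Big)F_0.$$
This event intersects the event in (11), on which $F_0\ge(1-2\epsilon)^2$ and $F_d\le(1+2\epsilon)^2$. Hence $\kappa\le C\epsilon^2(m+\kappa)$. For $c_0$ small enough, this gives $m\ge c\kappa/\epsilon^2$. ∎
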